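\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Upr}{U_{\mathrm{pr}}}

\title{Joint chance state constraints for linear elliptic PDEs:\\
a short proof of weak sequential closedness,\\ and of convexity for log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear elliptic PDE whose right-hand side depends affinely on a control and on finitely many random parameters. The state must obey almost-everywhere bounds with a prescribed probability. Henrion, Stadler and Wechsung proved that the probability of meeting the bounds is weakly sequentially upper semicontinuous in the control, and that the feasible controls form a convex set if the parameters have a log-concave density. For convexity they quote Pr\'ekopa's theorem. We give a proof of about one page that quotes no inequality of Brunn--Minkowski type. Its main step shows, by one substitution and Tonelli's theorem, that if the required integral inequality holds with a constant $c>0$, then it holds with $\sqrt c$. A crude estimate thus improves itself to the sharp one, without level sets, transport maps or induction on the dimension.
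\end{abstract}

\section{Introduction}

When the data of a PDE are random, so is its solution, and bounds on the state are often imposed only with a prescribed probability. Existence and uniqueness of optimal controls then depend on whether this constraint defines a weakly sequentially closed and convex set. For linear equations and almost-everywhere bounds, Henrion, Stadler and Wechsung answered this question in \cite[Thm.~2.1]{HSW}. The purpose of this note is to give a simpler proof of their theorem. We begin with its setting.

\subsection{Problem statement}\label{sec:problem}

Let $\D\subset\R^d$ be a bounded domain and $Y$ a subspace of $H^1(\D)$. A deterministic control $u\in L^2(\D)$ determines the random state $y^u$ through
\begin{equation}\label{eq:state}
Ay^u(\omega)+B\xi(\omega)+Cu=f,\qquad
\xi(\omega)=\xi_0+\sum_{k=1}^K\zeta_k(\omega)e_k .
\end{equation}
The linear elliptic operator $A:Y\to H^{-1}(\D)$ has a bounded inverse, $B:\mathcal H\to H^{-1}(\D)$ and $C:L^2(\D)\to L^2(\D)$ are bounded and linear, and $f\in L^2(\D)$. The elements $\xi_0,e_1,\dots,e_K$ belong to the Hilbert space $\mathcal H$, for instance $\mathcal H=L^2(\D)$. Finally, $\bs\zeta=(\zeta_1,\dots,\zeta_K)$ is an arbitrary random vector on a probability space $(\Omega,\mathcal A,\mathbb P)$.

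Given bounds $\underline y,\overline y\in L^2(\D)$ and a level $p\in[0,1]$, the probability function and the feasible set are
\begin{equation}\label{eq:phi}
\varphi(u):=\mathbb P\big(\underline y\le y^u\le\overline y\ \text{ a.e.\ in }\D\big),
\qquad
\Upr:=\{u\in L^2(\D):\varphi(u)\ge p\}.
\end{equation}
For a closed convex set $\Uad\subset L^2(\D)$ and a real-valued reduced objective $\hat{\mathcal J}$, the control problem reads
\begin{equation}\label{eq:opt}
\min_{u\in\Uad\cap\Upr}\hat{\mathcal J}(u).
\end{equation}

\subsection{Related literature}

Semicontinuity and convexity for chance constraints with infinite-dimensional controls were studied by Farshbaf-Shaker, Henrion and H\"omberg \cite{FHH}. The proof in \cite{HSW} adapts such arguments to almost-everywhere bounds by means of two abstract lemmas. Its semicontinuity part can be shortened with Fatou's lemma, as in \cite[Prop.~11]{JX} and \cite[Thm.~3.1(d)]{APSV}. The latter paper also rewrites a conic constraint as a family of scalar ones \cite[Prop.~2.6]{APSV}. We use both of these standard devices.

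The difficulty lies in convexity. In \cite{HSW}, it is derived from Pr\'ekopa's theorem \cite{Prekopa} that a log-concave density defines a log-concave measure. That theorem is usually obtained from the Pr\'ekopa--Leindler inequality \cite{Prekopa,Leindler}. The simplest earlier proofs known to us treat one dimension first and then use induction on the dimension; see the survey \cite{Gardner}. In one dimension, Brascamp and Lieb \cite{BL} normalize the suprema, compare the lengths of level sets, integrate over the levels and apply the arithmetic-geometric mean inequality. Alternatively, one constructs and differentiates monotone transport maps. Proofs that work directly in any dimension use heavier tools, such as the Brenier map \cite{Barthe} or stochastic calculus \cite{CM}.

The closest precedent for our argument is Ball's observation that convolutions of extremizers of the Brascamp--Lieb inequality are again extremizers. Barthe \cite[Lem.~4]{Barthe} records it together with its counterpart for the reverse inequality, which includes the Pr\'ekopa--Leindler inequality. The products of reflected translates in \eqref{eq:products} below are the ones used in Ball's argument. Related doubling arguments appear in \cite{DKH,Lieb}.

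\subsection{Contributions, limitations and overview}

This note makes two \emph{contributions}.
(1) We prove \cite[Thm.~2.1]{HSW} under its original assumptions. The only theorems we quote for it are Fatou's lemma, monotone convergence and Tonelli's theorem.
(2) We replace the one-dimensional argument and the induction behind Pr\'ekopa's theorem by a self-improvement step. We apply Ball's construction to a pair of functions $(a,b)$ and the \emph{swapped} pair $(b,a)$. The two resulting convolutions coincide, and this forces any positive constant in the inequality up to $1$. No extremizers or Gaussians are needed. We have not found this argument in the literature.

There are also \emph{limitations}.
(1) Every statement below is known; what we offer is the proof.
(2) The argument gives the Pr\'ekopa--Leindler inequality for midpoints only. This costs nothing here, since a closed set that is stable under midpoints is convex.

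As an \emph{overview}, Section~\ref{sec:main} proves the main theorem and deduces the existence and uniqueness result \cite[Thm.~2.2]{HSW}. Section~\ref{sec:lemma} proves the one lemma that is used. An independent appendix notes that the variance bounds of \cite{HSW} follow from a classical one-line inequality.

\subsection{Notation}

Vectors in $\R^K$ are set in bold, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\D)$. Unlabeled integrals are Lebesgue integrals over $\R^K$ with values in $[0,\infty]$, and $0\cdot\infty=0$. For measurable $a,b\ge0$, we write $(a*b)(\bs w):=\int a(\bs s)b(\bs w-\bs s)\,d\bs s$. Then $a*b=b*a$, and $\int a*b=\int a\int b$ by Tonelli's theorem. A density $q:\R^K\to[0,\infty)$ is log-concave if $\log q$ is concave, where $\log0=-\infty$.

\section{Semicontinuity, convexity and existence of solutions}\label{sec:main}

We work in the setting of Section~\ref{sec:problem}. The main theorem is as follows.

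\begin{theorem}[{\cite[Thm.~2.1]{HSW}}]\label{thm:main}
For any law of $\bs\zeta$, the event in \eqref{eq:phi} is measurable, $\varphi$ is weakly sequentially upper semicontinuous, and $\Upr$ is weakly sequentially closed for every $p\in[0,1]$. When the law of $\bs\zeta$ has a log-concave density, $\Upr$ is moreover convex for every $p\in[0,1]$.
\end{theorem}

\begin{proof}
We have $y^u=T(u,\bs\zeta)$ for the continuous affine map
\[
T:L^2(\D)\times\R^K\to L^2(\D),\qquad
T(u,\bs z):=A^{-1}\Big(f-Cu-B\xi_0-\sum_{k=1}^Kz_kBe_k\Big).
\]
Let $G$ be the set of pairs $(u,\bs z)$ with $\underline y\le T(u,\bs z)\le\overline y$ a.e., or equivalently with
\[
\langle\underline y,\psi\rangle\le\langle T(u,\bs z),\psi\rangle\le\langle\overline y,\psi\rangle
\qquad\text{for all nonnegative }\psi\in L^2(\D).
\]
These are inequalities for continuous affine functionals, so $G$ is convex and weakly closed. In particular, each section $\{\bs z:(u,\bs z)\in G\}$ is closed. Hence the event in \eqref{eq:phi} is measurable, and $\varphi(u)=\mathbb E\,\ind_G(u,\bs\zeta)$.

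Let $u_n\rightharpoonup u$. As $G$ is weakly closed, $\limsup_n\ind_G(u_n,\bs z)\le\ind_G(u,\bs z)$ for every $\bs z$. Fatou's lemma, applied to $1-\ind_G(u_n,\bs\zeta)$, gives $\limsup_n\varphi(u_n)\le\varphi(u)$. This is the asserted semicontinuity, and it implies that $\Upr$ is weakly sequentially closed.

Now let $\bs\zeta$ have a log-concave density $q$. Put $q_u(\bs z):=q(\bs z)\ind_G(u,\bs z)$, so that $\varphi(u)=\int q_u$. Log-concavity of $q$ and convexity of $G$ give
\[
q_{(u+v)/2}\Big(\frac{\bs s+\bs t}2\Big)^2\ge q_u(\bs s)\,q_v(\bs t)\qquad(\bs s,\bs t\in\R^K).
\]
For $u,v\in\Upr$, Lemma~\ref{lem:mid} below therefore yields $\varphi(\frac{u+v}2)^2\ge\varphi(u)\varphi(v)\ge p^2$. Thus $\Upr$ is stable under midpoints. It contains all dyadic points of the segment from $u$ to $v$ and, being closed, the whole segment.
\end{proof}

The consequence for the control problem follows by the direct method, as in \cite{HSW}.

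\begin{theorem}[{\cite[Thm.~2.2]{HSW}}]
Let $\hat{\mathcal J}$ be convex and lower semicontinuous, and let $\Uad\cap\Upr$ be nonempty. Suppose that $\hat{\mathcal J}$ is coercive or that $\Uad$ is bounded. Then \eqref{eq:opt} has a solution. It is unique if, in addition, $\hat{\mathcal J}$ is strictly convex and $\bs\zeta$ has a log-concave density.
\end{theorem}

\begin{proof}
In both cases a minimizing sequence is bounded, so a subsequence converges weakly to some $u$. By Theorem~\ref{thm:main}, $u\in\Upr$. The set $\Uad$ and the sublevel sets of $\hat{\mathcal J}$ are closed and convex, hence weakly closed. Therefore $u$ solves \eqref{eq:opt}. Under the additional assumptions, the midpoint of two distinct solutions would be feasible by Theorem~\ref{thm:main} and would have a smaller objective value.
\end{proof}

\section{A self-improving integral inequality}\label{sec:lemma}

It remains to prove the inequality used for convexity, which is the midpoint case of the Pr\'ekopa--Leindler inequality. Call a triple $(a,b,h)$ of Lebesgue measurable functions $\R^K\to[0,\infty)$ \emph{admissible} if
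\begin{equation}\label{eq:adm}
h\Big(\frac{\bs s+\bs t}2\Big)^2\ge a(\bs s)\,b(\bs t)\qquad\text{for all }\bs s,\bs t\in\R^K .
\end{equation}
Neither boundedness nor integrability is required.

\begin{lemma}\label{lem:mid}
Every admissible triple satisfies $\big(\int h\big)^2\ge\int a\int b$.
\end{lemma}

\begin{proof}
For $c>0$, consider the statement
\begin{equation}\label{eq:c}
\int h\ \ge\ c\,\min\Big\{\int a,\int b\Big\}\qquad\text{for all admissible triples }(a,b,h).
\end{equation}

\emph{It holds for $c=2^{-K}$.} By symmetry, assume $\sup a\le\sup b$, and choose $\bs t_n$ such that $b(\bs t_n)$ is nondecreasing and tends to $\sup b\in[0,\infty]$. By \eqref{eq:adm} and monotone convergence,
\[
2^K\int h=\int h\Big(\frac{\bs s+\bs t_n}2\Big)\,d\bs s
\ \ge\ \int\min\{a(\bs s),b(\bs t_n)\}\,d\bs s\ \longrightarrow\ \int a .
\]

\emph{If it holds for $c$, then it holds for $\sqrt c$.} Let $(a,b,h)$ be admissible, fix $\bs w\in\R^K$, and put
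\begin{equation}\label{eq:products}
\tilde a(\bs z):=a(\bs z)\,b(\bs w-\bs z),\qquad
\tilde b(\bs z):=b(\bs z)\,a(\bs w-\bs z),\qquad
\tilde h(\bs z):=h(\bs z)\,h(\bs w-\bs z).
\end{equation}
This triple is admissible too. Indeed, multiplying \eqref{eq:adm} at $(\bs s,\bs t)$ by \eqref{eq:adm} at $(\bs w-\bs t,\bs w-\bs s)$ gives
\[
\tilde h\Big(\frac{\bs s+\bs t}2\Big)^2\ \ge\ a(\bs s)\,b(\bs t)\,a(\bs w-\bs t)\,b(\bs w-\bs s)
=\tilde a(\bs s)\,\tilde b(\bs t).
\]
Both $\tilde a$ and $\tilde b$ have integral $(a*b)(\bs w)$, so \eqref{eq:c} yields $(h*h)(\bs w)\ge c\,(a*b)(\bs w)$. Integrating over $\bs w$, we obtain
\begin{equation}\label{eq:square}
\Big(\int h\Big)^2\ \ge\ c\int a\int b\ \ge\ c\,\Big(\min\Big\{\int a,\int b\Big\}\Big)^2 .
\end{equation}
Taking square roots gives \eqref{eq:c} with $\sqrt c$.

Consequently \eqref{eq:c}, and with it \eqref{eq:square}, holds for $c=2^{-K},2^{-K/2},2^{-K/4},\dots$. Letting $c\to1$ in the first inequality of \eqref{eq:square} proves the lemma.
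\end{proof}

The following example shows the geometry behind the swap in \eqref{eq:products}.

\begin{example}
Let $a,b,h$ be the indicator functions of compact sets $E$, $F$ and $M=(E+F)/2$. Then $\tilde a$ and $\tilde b$ are the indicators of $E\cap(\bs w-F)$ and $F\cap(\bs w-E)$. These two sets are reflections of each other through $\bs w/2$, so they have the same volume. Every midpoint of a point of the first and a point of the second lies in $M\cap(\bs w-M)$. Integration over $\bs w$ turns the three volumes into $|E||F|$, $|E||F|$ and $|M|^2$. The constant $c$ has been used only once, while the resulting inequality is quadratic in volume. This is the source of the improvement from $c$ to $\sqrt c$.
\end{example}

\section*{Appendix: the variance bounds}

For Gaussian parameters, \cite[Sec.~3.2]{HSW} also studies the spherical-radial estimator $X=F_\chi(\rho(\bs\theta))$ of a probability $p_0=\mathbb EX$. Here $\bs\theta$ is uniform on the unit sphere, $\rho$ is a measurable radial function with values in $[0,\infty]$, and $F_\chi$ is a chi distribution function, with $F_\chi(\infty)=1$. Put $\alpha:=F_\chi(\inf\rho)$ and $\beta:=F_\chi(\sup\rho)$. Since $0\le\alpha\le X\le\beta\le1$,
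\[
\operatorname{Var}X=(\beta-p_0)(p_0-\alpha)-\mathbb E\big[(\beta-X)(X-\alpha)\big]\le(\beta-p_0)(p_0-\alpha).
\]
This is the inequality of Bhatia and Davis \cite{BD}. Its right-hand side is at most $\min\{(1-p_0)(p_0-\alpha),\,p_0(\beta-p_0)\}$, which gives \cite[Lem.~3.2]{HSW}. If $p_0<1$, then $\inf\rho$ is finite, and the right-hand side is also at most $(\beta-\alpha)^2/4\le L^2(\sup\rho-\inf\rho)^2/4$, where $L$ is the supremum of the chi density. This gives \cite[Lem.~3.3]{HSW} with an additional factor $1/4$.

\end{document}
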